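\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{caseproof}[1]{\par\medskip\textit{Proof of #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Ex}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{A Short Proof of the Support Transitions in the Additive Uniform Noise Channel With Peak Amplitude and Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which inputs does a channel with additive uniform noise use when they are confined to $[0,1]$ and their average cost is limited? We give a short, self-contained proof of the answer found by Stapmanns, Dias, Eilers and Pfister. Let the cost be continuous and strictly increasing, and let the budget be active and above the minimal cost. A concave cost then yields a discrete optimal input, and a strictly convex cost yields full support. If the cost is strictly concave and the inverse noise width exceeds one and is not an integer, mass points disappear one at a time as the budget shrinks. We obtain all of these transitions from one telescoping sum. For a linear cost no mass point disappears, which corrects a boundary case of the original statement.
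\end{abstract}

\section{Introduction}

A peak amplitude constraint often makes the capacity-achieving input discrete. Smith \cite{smith} proved this for Gaussian noise, and Oettli \cite{oettli} found the optimal input for uniform noise. Stapmanns, Dias, Eilers and Pfister \cite{isit} added a constraint on the average of $x^\alpha$ to the uniform noise channel. When it is active, the support is finite for $\alpha\le1$ and fills the input interval for $\alpha>1$.

The difficult part of their theorem says which mass points survive at a given budget. Its proof is outlined in \cite{isit} and carried out, for more general costs, in the extended version with K\"uhn \cite{journal}, the only full treatment we know of. There one guesses a support, solves for the masses, and checks both their signs and the optimality inequality. The solution is followed until a mass reaches zero, and the procedure is repeated on the smaller support.

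Can the support be found without following the solution through its transitions? We show that it can, by examining the optimizer at one fixed budget. Random rounding confines it to a grid. Two inequalities between neighboring grid points then give the shape of its support, and a telescoping sum counts the missing points. This proves the whole theorem of \cite{isit}, except for its assertion that mass points also vanish when $\alpha=1$. That assertion is false, and we prove the correct statement in its place.

\section{Problem statement}

The channel is $Y=X+N$, where $N$ is independent of $X$ and uniform on $(-b,b)$. We write
\[
w\coloneqq2b,\quad r\coloneqq1/w,\quad n\coloneqq\lfloor r\rfloor,\quad \rho\coloneqq r-n .
\]
An input is a probability distribution $p$ on $[0,1]$, and $\Ex{\cdot}_p$ is the expectation under $p$. It is capacity-achieving if it maximizes $I(p)\coloneqq I(X;Y)$ subject to $\Ex{c}_p\le\bar c$. Throughout, $\bar c>0$, and the cost $c$ is continuous and strictly increasing with $c(0)=0$. The setting of \cite{isit} is $c(x)=x^\alpha$, $\alpha>0$.

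If $F$ is the distribution function of $p$, then $Y+b$ has density $rf_p$ on $D\coloneqq[0,1+w]$, where
\begin{equation}
f_p(y)\coloneqq F(y)-F(y-w)\in[0,1].\label{eq:f}
\end{equation}
The mutual information and the marginal information density are therefore
\begin{align}
I(p)&=-r\int_D dy\,f_p(y)\log f_p(y),\label{eq:I}\\
i(x;p)&=-r\int_x^{x+w}dy\,\log f_p(y).\label{eq:i}
\end{align}
We use two properties of $i$. By Fubini's theorem and the nonnegativity of relative entropy, any two inputs satisfy
\begin{equation}
\Ex{i(\cdot\,;q)}_p=-r\int_D dy\,f_p\log f_q\ge I(p),\label{eq:gibbs}
\end{equation}
with equality for $q=p$. Also, if $\log f_p$ is integrable on $D$, then for $0\le u\le v\le1$,
\begin{equation}
i(v;p)-i(u;p)=r\int_u^v dy\,\log\frac{f_p(y)}{f_p(y+w)}.\label{eq:slope}
\end{equation}

\section{Results}

We start from Smith's optimality conditions \cite{smith} and the correspondence between budget and Lagrange multiplier (cf.\ \cite[Lemmas 3 and 4]{journal}). The arguments are standard. We include them because \cite{smith} treats Gaussian noise.

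\begin{thm}[Optimality conditions]\label{thm:opt}
For each $\lambda\ge0$, the functional $L_\lambda(p)\coloneqq I(p)-\lambda\Ex{c}_p$ has a unique maximizer $p^\lambda$. Let $S$ be its support.
\begin{enumerate}
\item[(a)] We have $0,1\in S$, and $\log f_{p^\lambda}$ is integrable on $D$. Every point of $S$ maximizes
\[
g(x)\coloneqq i(x;p^\lambda)-\lambda c(x),\qquad x\in[0,1].
\]
\item[(b)] The map $\Gamma(\lambda)\coloneqq\Ex{c}_{p^\lambda}$ is a decreasing bijection from $[0,\infty)$ onto $(0,\bar c^*]$, where $\bar c^*\coloneqq\Gamma(0)$. The unique capacity-achieving input is $p^\lambda$ with $\Gamma(\lambda)=\min(\bar c,\bar c^*)$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The set of inputs is weakly compact. Weak convergence of $p$ implies convergence of $f_p$ almost everywhere, so $I$ is continuous by bounded convergence. The right-continuous function $f_p$ is affine in $p$ and determines it through $F(y)=\sum_{k\ge0}f_p(y-kw)$, so $I$ is strictly concave by (\ref{eq:I}). Hence $p^\lambda$ exists and is unique. It is continuous in $\lambda$, because any limit point of $p^{\mu}$ as $\mu\to\lambda$ maximizes $L_\lambda$.

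(a) Put $p=p^\lambda$ and $q=(1-\epsilon)p+\epsilon\delta_x$, with $0<\epsilon<1$. By (\ref{eq:gibbs}),
\[
L_\lambda(p)\ge L_\lambda(q)\ge(1-\epsilon)L_\lambda(p)+\epsilon\,[i(x;q)-\lambda c(x)].
\]
The bracket is thus at most $L_\lambda(p)$. Letting $\epsilon\to0$, Fatou's lemma gives $g(x)\le L_\lambda(p)$ for all $x\in[0,1]$. In particular $\log f_p$ is integrable on $D$, so $g$ is continuous and $f_p>0$ almost everywhere on $D$. The latter forces $0,1\in S$. Finally, $\Ex{g}_p=L_\lambda(p)$, so $g=L_\lambda(p)$ on $S$.

(b) An input $p\ne p^\lambda$ with $\Ex{c}_p\le\Gamma(\lambda)$ has $I(p)<I(p^\lambda)$. So $p^\lambda$ is the unique optimum for the budget $\Gamma(\lambda)$, and $p^0$ is also the unique optimum for all budgets above $\bar c^*$. If $\Gamma(\lambda)=\Gamma(\mu)$, it follows that $p^\lambda=p^\mu$, and then $g(0)=g(1)$ gives $\lambda=\mu$. Thus $\Gamma$ is injective. It is also continuous and positive, and it tends to zero because $L_\lambda(p^\lambda)\ge L_\lambda(\delta_0)=0$ implies $\lambda\Gamma(\lambda)\le I(p^0)$.
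\end{IEEEproof}

\medskip
To state the main theorem, let $\Lambda\coloneqq w\mathbb Z\cup(1+w\mathbb Z)$ and let $x_1<x_2<\cdots$ be the points of $S_0\coloneqq\Lambda\cap[0,1]$. For $r\in\mathbb N$ these are the $n+1$ points $x_j=(j-1)/n$. For $r\notin\mathbb N$ they are the $2n+2$ points
\[
x_{2k+1}=kw,\qquad x_{2k+2}=(k+\rho)w,\qquad 0\le k\le n,
\]
and we set $S_k\coloneqq S_0\setminus\{x_2,x_4,\dots,x_{2k}\}$ for $1\le k\le n$. We write $c_j\coloneqq c(x_j)$ and denote the mass at $x_j$ by $m_j$.

\begin{thm}[Main Theorem; \cite{isit}, corrected at $\alpha=1$]\label{thm:main}
The capacity-achieving input and its support $S$ are as follows.
\begin{enumerate}
\item[I] (Oettli \cite{oettli}) If $\bar c\ge\bar c^*$, then $S=S_0$. For $r\in\mathbb N$, all masses equal $1/(n+1)$. For $r\notin\mathbb N$ and $0\le k\le n$,
\begin{equation}
(m_{2k+1},\,m_{2k+2})=\frac{(n+1-k,\;k+1)}{(n+1)(n+2)}.\label{eq:oettli}
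\end{equation}

\item[IIa] If $\bar c<\bar c^*$, $c$ is concave ($\alpha\le1$) and $r\in\mathbb N$, then $S=S_0$ and, for some $\lambda>0$,
\begin{equation}
m_j=\frac{e^{-\lambda c_j}}{\sum_{l=1}^{n+1}e^{-\lambda c_l}}.\label{eq:boltzmann}
\end{equation}

\item[IIb] If $\bar c<\bar c^*$, $c$ is concave ($\alpha\le1$) and $r\notin\mathbb N$, then $S$ is one of $S_0,\dots,S_n$. If $c$ is strictly concave ($\alpha<1$), there are $n$ thresholds $0<\theta_{n-1}<\dots<\theta_0<\bar c^*$ with
\begin{equation}
S=S_k\ \text{ for }\ \bar c\in(\theta_k,\theta_{k-1}],\quad 0\le k\le n,\label{eq:thresholds}
\end{equation}
where $\theta_{-1}\coloneqq\bar c^*$ and $\theta_n\coloneqq0$. If $c$ is linear ($\alpha=1$), then $S=S_0$ for every budget.

\item[III] If $\bar c<\bar c^*$ and $c$ is strictly convex on $[0,1]$ ($\alpha>1$), then $S=[0,1]$.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:opt}(b), we have to describe $p^\lambda$, with $\lambda=0$ in Case~I and $\lambda>0$ otherwise. We drop the input from the notation in $f$ and $i$ when it is clear.

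For any input concentrated on $S_0$, (\ref{eq:f}) is a step function. If $r\in\mathbb N$, then $f=m_j$ on $[x_j,x_j+w)$. If $r\notin\mathbb N$, its values on $[kw,(k+\rho)w)$ and on $[(k+\rho)w,(k+1)w)$ are, respectively,
\begin{equation}
\begin{aligned}
A_k&\coloneqq m_{2k}+m_{2k+1},&&0\le k\le n+1,\\
B_k&\coloneqq m_{2k+1}+m_{2k+2},&&0\le k\le n,
\end{aligned}\label{eq:AB}
\end{equation}
where $m_0=m_{2n+3}=0$. These sums are called $\hat m$ and $\bar m$ in \cite{isit}.

\begin{caseproof}{Case I (Oettli)}
Let $q$ be the stated input. For $r\in\mathbb N$, all steps of $f_q$ have the same height. For $r\notin\mathbb N$, (\ref{eq:oettli}) gives $A_k=1/(n+2)$ and $B_k=1/(n+1)$. In both cases the integrand in (\ref{eq:slope}) vanishes, so $i(\cdot\,;q)$ is constant and equals its mean $I(q)$. Now (\ref{eq:gibbs}) gives $I(p)\le I(q)$ for every $p$.
\end{caseproof}

Discreteness in Cases IIa and IIb has a common cause.

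\begin{lem}[Rounding]\label{lem:round}
If $c$ is concave, then $S\subseteq S_0$.
\end{lem}

\begin{IEEEproof}
The points of $\Lambda$ divide the line into cells $[z,z')$. Round $X\sim p^\lambda$ at random to an endpoint of its cell, sending $x$ to $z$ with probability $(z'-x)/(z'-z)$ and to $z'$ otherwise. The new input is concentrated on $S_0$. Its cost is no larger, because $c$ lies on or above its chords.

The rounding replaces $F$ on each cell by its average over that cell. Since $\Lambda+w=\Lambda$, it does the same to $f$, by (\ref{eq:f}). Jensen's inequality in (\ref{eq:I}) shows that $I$ does not decrease. The new input thus maximizes $L_\lambda$, and by uniqueness it is $p^\lambda$.
\end{IEEEproof}

\begin{caseproof}{Case IIa}
By Lemma~\ref{lem:round}, $f$ has steps of height $m_j$. These are positive because $\log f$ is integrable. Hence $g(x_j)=-\log m_j-\lambda c_j$ is independent of $j$, which is (\ref{eq:boltzmann}).
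\end{caseproof}

\begin{caseproof}{Case IIb}
By Lemma~\ref{lem:round}, $f$ has the steps (\ref{eq:AB}), and again all are positive. Put $R_k\coloneqq B_k/A_k$ and
\[
s_k\coloneqq\frac{c_{2k+2}-c_{2k+1}}{\rho},\qquad
t_k\coloneqq\frac{c_{2k+3}-c_{2k+2}}{1-\rho}.
\]
Here and below $0\le k\le n$, with $k<n$ in expressions that involve $t_k$. The numbers $s_k$ and $t_k$ are $w$ times the slopes of consecutive chords of $c$. Thus $s_k>0$ and $d_k\coloneqq s_k-t_k\ge0$. By (\ref{eq:slope}),
\begin{align*}
g(x_{2k+2})-g(x_{2k+1})&=\rho\Bigl[\log\frac{A_k}{A_{k+1}}-\lambda s_k\Bigr],\\
g(x_{2k+2})-g(x_{2k+3})&=(1-\rho)\Bigl[\lambda t_k-\log\frac{B_k}{B_{k+1}}\Bigr].
\end{align*}
If $x_{2k+2}\in S$, both brackets are nonnegative by Theorem~\ref{thm:opt}(a). The first bracket and the sum of the two then give
\begin{align}
A_k&\ge e^{\lambda s_k}A_{k+1},\label{eq:A}\\
R_{k+1}&\ge e^{\lambda d_k}R_k\qquad(k<n).\label{eq:R}
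\end{align}
Likewise, if the neighbors of $x_{2k+2}$ in $S_0$ belong to $S$, the reverse inequalities hold.

\emph{Step A: the shape of the support.}
Let $K\ge0$ be the least index with $m_{2K+2}>0$. It exists, and $K\le n$, because $1\in S$. For $k<K$ we have $m_{2k+1}=A_k=B_k>0$, so $R_k=1$. Since
\begin{equation}
B_k-A_k=m_{2k+2}-m_{2k},\label{eq:diff}
\end{equation}
we also have $R_K>1$.

Suppose that $R_k>1$. Then $m_{2k+2}>m_{2k}\ge0$, so (\ref{eq:A}) and (\ref{eq:R}) apply. The first gives
\[
m_{2k}+m_{2k+1}=A_k\ge A_{k+1}\ge m_{2k+2}>m_{2k},
\]
so $m_{2k+1}>0$. The second gives $R_{k+1}>1$ if $k<n$. By induction, $m_j>0$ for $2K+1\le j\le2n+2$. Therefore $S=S_K$.

\emph{Step B: the value of $K$.}
For $k\ge K$, the point $x_{2k+2}$ and its neighbors all lie in $S$, so (\ref{eq:A}) and (\ref{eq:R}) are equalities. Summing (\ref{eq:diff}) gives
\[
\sum_{j=K}^nA_j(R_j-1)=m_{2n+2}=A_{n+1}.
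\]
We divide by $A_{n+1}$ and write $\sigma_j\coloneqq s_j+\dots+s_n$ to obtain
\begin{equation}
\sum_{j=K}^n e^{\lambda\sigma_j}\bigl(R_K\,e^{\lambda(d_K+\dots+d_{j-1})}-1\bigr)=1,\label{eq:key}
\end{equation}
where empty sums are zero. Compare this with
\begin{equation}
\Phi_k(\lambda)\coloneqq\sum_{j=k+1}^n e^{\lambda\sigma_j}\bigl(e^{\lambda(d_k+\dots+d_{j-1})}-1\bigr).\label{eq:Phi}
\end{equation}
Inserting $R_K>1$ into (\ref{eq:key}) gives $\Phi_K(\lambda)<1$. If $K\ge1$, both neighbors of $x_{2K}$ lie in $S$, so the reverse of (\ref{eq:R}) holds for $k=K-1$ and reads $R_K\le e^{\lambda d_{K-1}}$. Inserting this into (\ref{eq:key}) gives $\Phi_{K-1}(\lambda)\ge1$. Termwise comparison shows that $\Phi_0\ge\dots\ge\Phi_n=0$, and hence
\begin{equation}
K=\min\{k:\Phi_k(\lambda)<1\}.\label{eq:K}
\end{equation}

\emph{Step C: the thresholds.}
If $c$ is linear, all $d_k$ and all $\Phi_k$ vanish, so $K=0$. If $c$ is strictly concave, all $d_k$ are positive. For $k<n$, the function $\Phi_k$ then increases continuously and strictly from $0$ to $\infty$, and $\Phi_k>\Phi_{k+1}$ on $(0,\infty)$. So the equations $\Phi_k(\lambda_k)=1$ have unique solutions, and $0<\lambda_0<\dots<\lambda_{n-1}$. Set $\theta_k\coloneqq\Gamma(\lambda_k)$. By Theorem~\ref{thm:opt}(b), these numbers are ordered as claimed, and $\Phi_k(\lambda)<1$ holds exactly when $\bar c>\theta_k$. Thus (\ref{eq:K}) is (\ref{eq:thresholds}).
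\end{caseproof}

\begin{rem}[Linear cost]
The thresholds are asserted for all $\alpha\le1$ in \cite{isit} and in the arXiv version of \cite{journal}. Step~C shows that they do not exist for $\alpha=1$ and noninteger $r>1$. For example, let $r=3/2$ and $\tau=e^{-\lambda w}$. Then $A\propto(1,\tau,\tau^2)$ and $B\propto(1,\tau)$, each summing to one, so
\[
(m_1,m_2,m_3,m_4)=\frac{(1+\tau,\;\tau^2,\;\tau,\;\tau^2+\tau^3)}{(1+\tau)(1+\tau+\tau^2)}.
\]
All four masses are positive for every $\lambda$.
\end{rem}

\begin{caseproof}{Case III}
Suppose that $S\ne[0,1]$. Since $S$ is closed and contains $0$ and $1$, there are $u<v$ in $S$ with $(u,v)\cap S=\emptyset$. On $(u,v)$, the function $f(y)=F(u)-F(y-w)$ is nonincreasing and $f(y+w)=F(y+w)-F(u)$ is nondecreasing. By (\ref{eq:slope}), $i$ is concave on $[u,v]$. As $\lambda>0$, the function $g$ is strictly concave there, so it cannot attain its maximum at both $u$ and $v$. This contradicts Theorem~\ref{thm:opt}(a).
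\end{caseproof}

\section{Discussion}

The simplification lies mainly in Case IIb. Because we study the optimizer itself, there is no candidate whose masses must be shown to be nonnegative, and no optimality inequality to verify off the support. Nor do we need to track the masses as $\lambda$ varies, or to construct a solution on $S_k$ from one on $S_{k-1}$. The single formula (\ref{eq:K}) covers every budget and locates each transition at the root of an explicit increasing function. In addition, Lemma~\ref{lem:round} explains the observation in \cite{isit} that the available positions do not depend on the concave cost or on the budget.

Several ingredients are due to others. The periodicity argument in Case~I is Oettli's \cite{oettli}. The sums (\ref{eq:AB}), their recursions on the support, and the computation of (\ref{eq:boltzmann}) appear in \cite{isit}. So does the idea of Case~III that $i$ is concave across a gap, whose verification we have only shortened. Unbiased random rounding is a standard device in quantization. The recovery of $F$ from $f$ is also used by Zhang \cite{zhang}, who solves the uniform noise channel with quadratic cost and no peak constraint. Our contribution is the use of rounding in Lemma~\ref{lem:round}, the propagation argument in Step~A, and the criterion (\ref{eq:K}).

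Finally, Lemma~\ref{lem:round} needs only that $c$ lie on or above its chords between consecutive points of $S_0$. This remains true if $\sqrt x$ is modified slightly inside one cell so as to be strictly convex on a short interval. Strict convexity on a subinterval therefore does not by itself place that subinterval in the support, although the arXiv version of \cite{journal} states Case~III in this local form. This is why Case~III keeps the global hypothesis of \cite{isit}. It would be interesting to determine the support for general costs of mixed curvature.

\end{document}
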